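# Prediction without identification (A threshold for forecasting the computable laws with advice)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far ahead a scientist with advice must forecast all computable functions before that advice also suffices to identify them in the behaviourally correct sense. Hypotheses are ordinary programmes throughout. If the scientist may read the advice freely, a non-decreasing horizon $h$ has this effect if and only if every function majorising $h$ computes $\emptyset''$ with the help of $\emptyset'$. In Costa's model, $n$ observations come with only $n$ bits of advice. There we construct one advice sequence and one scientist who forecasts every computable function on every timescale, and even up to every limit-computable horizon, although no scientist with that advice identifies the computable functions. A single $\emptyset''$-computable horizon makes such an example impossible.

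*Keywords:* Algorithmic scientific inference, predictive scientists, timescales, degrees of inferability, moduli of computation.

## 1 Introduction

### 1.1 Motivation

An astronomer may publish, year after year, tables that are right for centuries ahead, and never possess a table that is right for all time. In the recursion theoretic model of learning without advice, this distinction disappears. A scientist who predicts the next observation can feed his predictions back as data, and so obtain a programme for the whole law (Podnieks [13]).

Costa [5] equipped prediction with an advice sequence $\beta$ and a timescale $\pi$. From $\pi(t)$ observations and $\pi(t)$ bits of $\beta$, his scientist must write a programme that is right up to time $t$. Costa shows that suitable advice makes the set $\mathcal R$ of all computable laws predictable at every level of his hierarchy of timescales [5, Proposition 5.3]. He also shows that, with computable advice, prediction beyond the data yields identification [5, Proposition 5.5].

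The scientist of the first result ends by identifying the law outright. The laws that separate the levels of the hierarchy [5, Proposition 6.1] are non-computable, so they have no programme to be found. This leaves a question. If some advice allows us to predict all computable laws on all timescales, does it allow us to identify them?

We show that it need not, and we find how far the timescales must be pushed for the answer to change.

### 1.2 Notation

We write $\phi_i$ for the $i$-th partial computable function, $W_i$ for its domain, and $W_{i,s}$ for the finite part of $W_i$ enumerated by stage $s$. The $t$-th column of a set $W$ is $W^{[t]}=\{y:\langle t,y\rangle\in W\}$. The set of total computable functions is $\mathcal R$, and $\mathcal R_{0,1}$ consists of the binary ones. The first $n$ values of $\psi$ form the sequence $\psi[n]$. The prefix relation is $\subseteq$ and concatenation is $\diamond$.

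A function $g$ *majorises* $h$, written $g\ge h$, if $g(n)\ge h(n)$ for all $n$. It *dominates* $h$ if this holds for almost all $n$, that is, for all but finitely many. The limit-computable functions are those computable in $\emptyset'$. The sets $\mathit{Tot}=\{i:\phi_i\text{ is total}\}$ and $\mathit{Fin}=\{i:W_i\text{ is finite}\}$ have the degree of $\emptyset''$. A sequence $\beta$ is *high* if $\emptyset''\le_T\beta'$. See [14] for these notions.

### 1.3 Claims

A *horizon* is any non-decreasing function $h:\mathbb N\to\mathbb N$. A scientist forecasts a law up to $h$ if, for almost all $n$, the programme written after $n$ observations is right below $h(n)$. He is *frugal* if he reads only $n$ bits of advice to write it, as in [5]. By $BC[\beta]$ we denote behaviourally correct identification with free access to $\beta$. The formal definitions are in Section 2.

**PROPOSITION 1.1 (The threshold)**
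For every horizon $h$, the following are equivalent.

(a) For every advice $\beta$, if some scientist with free access to $\beta$ forecasts $\mathcal R$ up to $h$, then $\mathcal R\in BC[\beta]$.

(b) For every function $g\ge h$, we have $\emptyset''\le_T g\oplus\emptyset'$.

**PROPOSITION 1.2 (All timescales together do not suffice)**
There are an advice $\beta$ and a single frugal scientist who, with $\beta$, forecasts $\mathcal R$ up to every limit-computable horizon, although $\mathcal R_{0,1}\notin BC[\beta]$. In particular, with $\pi$ ranging over all timescales,

$$\mathcal R\in\Big(\bigcap_\pi PRED^\beta_\pi\Big)\setminus BC[\beta].$$

The statement becomes false if 'limit-computable' is replaced by '$\emptyset''$-computable'.

The implication from (b) to (a) applies to frugal scientists in particular. Its converse does need free access.

**PROPOSITION 1.3**
There is a horizon $h$ that fails (b), such that $\mathcal R\in BC[\beta]$ whenever a frugal scientist with advice $\beta$ forecasts $\mathcal R$ up to $h$.

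Section 2 fixes the model and reviews earlier work. Section 3 treats fast-growing horizons. Section 4 designs the language in which the advice is written, and Section 5 constructs the advice. The three claims are proved in Section 6, and Section 7 concludes.

## 2 Scientists with advice

### 2.1 Identification and forecasting

Let $\mathcal M_0,\mathcal M_1,\dots$ list the oracle Turing machines. A *scientist with advice* $\beta\in\{0,1\}^\omega$ is a possibly partial function $\mathcal M_e^\beta$ from finite sequences to programme codes. His hypotheses are ordinary programmes, without an oracle. They may of course contain any finite part of $\beta$ that he has read.

**DEFINITION 2.1 (Identification, Gold [7], Bārzdiņš [3], Fortnow et al. [6])**
A set $\mathcal F\subseteq\mathcal R$ is in $BC[\beta]$ if there is a scientist $\mathcal M^\beta$ such that, for every $\psi\in\mathcal F$ and almost all $n$, $\mathcal M^\beta(\psi[n])$ is a code for $\psi$. It is in $EX[\beta]$ if, in addition, these codes are eventually constant for each $\psi$.

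**DEFINITION 2.2 (Forecasting, after Costa [5])**
The scientist $\mathcal M^\beta$ *forecasts* $\mathcal F$ *up to* $h$ if, for every $\psi\in\mathcal F$ and almost all $n$, $\mathcal M^\beta(\psi[n])$ is a code $i$ with $\phi_i(y)=\psi(y)$ for all $y<h(n)$. He is *frugal* if his output on $\sigma$ is a total computable function of $\sigma$ and $\beta[|\sigma|]$.

Costa's timescales are computable, non-decreasing and surjective. Each timescale $\pi$ therefore gives a computable horizon

$$h_\pi(n)=1+\max\{t:\pi(t)\le n\}.$$

Since $h_\pi(\pi(t))>t$, a frugal scientist who forecasts $\mathcal F$ up to $h_\pi$ witnesses $\mathcal F\in PRED^\beta_\pi$ in the sense of [5, Definitions 4.3 and 4.4].

### 2.2 Earlier work

We use two classical results.

**PROPOSITION 2.3 (Adleman and Blum [1])**
$\mathcal R\in EX[\beta]$ if and only if $\beta$ is high.

**PROPOSITION 2.4 (Martin [10])**
$\beta$ is high if and only if it computes a function that dominates every computable function.

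The classes $BC[\beta]$ were studied by Fortnow et al. [6] and by Kummer and Stephan [9]. For recursively enumerable $\beta$, we have $\mathcal R\in BC[\beta]$ only if $\beta$ is high, but there are also low $\beta$ with $\mathcal R\in BC[\beta]$ [6]. It is therefore not enough for us to construct advice that is not high.

Podnieks' equality $NV''=BC$ (see [4, 13]) relativises when the hypotheses themselves may query the whole oracle. Proposition 1.2 shows how badly it fails when they may not. We know of no earlier advice that separates the forecasting of $\mathcal R$ from its identification, even for the horizon $n+1$. Ongay-Valverde and Tveite [12] construct a non-high oracle that predicts all computable functions, but only one step ahead and only on a chosen infinite set of arguments. The different question of how much advice one recursively enumerable set needs, considered in [5, Proposition 6.5], is answered by a theorem of Kobayashi (see [2, Theorem 1.3]).

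Some of our tools have known sources. The compactness and cluster point arguments follow Miller's analysis of eventually different forcing [11], and effective compactness arguments of a similar kind occur in [12]. Oracles that cover small recursively enumerable sets are studied in [8]. Stopping an enumeration when a search succeeds is a familiar device of self-referential constructions, such as those in [4]. Here it serves to hide which parts of the advice reach far into the future.

## 3 Horizons

### 3.1 Horizons that force identification

We relativise the notion of a modulus of computation, in the terminology of Groszek and Slaman.

**DEFINITION 3.1 (Modulus)**
A horizon $h$ is a *modulus* (of $\emptyset''$ over $\emptyset'$) if $\emptyset''\le_T g\oplus\emptyset'$ for every $g\ge h$.

**PROPOSITION 3.2**
If $h$ is a modulus and $\mathcal M^\beta$ forecasts $\mathcal R$ up to $h$, then $\mathcal R\in BC[\beta]$.

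**PROOF.** If $\mathcal M^\beta$ itself identifies $\mathcal R$, we are done. Otherwise, fix $\psi\in\mathcal R$ such that infinitely many hypotheses $i_n=\mathcal M^\beta(\psi[n])$ are not codes for $\psi$. Let the forecasts on $\psi$ be successful from $n_0$ on.

Given $n$, use $\beta\oplus\emptyset'$ to find $k\ge\max(n,n_0)$ and $y$ such that $\phi_{i_k}(y)$ is undefined or differs from $\psi(y)$. Put $g(n)=y$. Then $g(n)\ge h(k)\ge h(n)$, so

$$\emptyset''\le_T g\oplus\emptyset'\le_T\beta\oplus\emptyset'\le_T\beta'.$$

Proposition 2.3 gives $\mathcal R\in EX[\beta]\subseteq BC[\beta]$. ■

For a non-total $\phi_i$, consider the least argument at which it is undefined. Let $B(n)$ be the largest of these arguments for $i\le n$, or $0$ if there is none. This is a busy beaver function of the second order, and $B\le_T\emptyset''$.

**PROPOSITION 3.3**
If $\kappa$ is limit-computable, non-decreasing and unbounded, then $B\circ\kappa$ is a modulus. In particular, $B$ and $B\circ\log^*$ are moduli.

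**PROOF.** Let $g\ge B\circ\kappa$. Given $i$, find $n$ with $\kappa(n)\ge i$. Then $\phi_i$ is total if and only if it is defined on $[0,g(n)]$. Hence $\mathit{Tot}\le_T g\oplus\emptyset'$. ■

### 3.2 Below the threshold

From here to the end of Section 5, we fix a set $X$ with

$$\emptyset'\le_T X\qquad\text{and}\qquad\emptyset''\not\le_T X.$$

The second assumption is used twice. The next proof uses $\mathit{Tot}\not\le_T X$, and the proof of Proposition 5.3 uses $\mathit{Fin}\not\le_T X$.

**PROPOSITION 3.4**
Let $g_0,g_1,\dots$ be total computable functions such that $X$ computes a code for $g_n$ from $n$. Then there is a computable sequence $0=x_0<x_1<\cdots$ such that, for each $n$, we have $g_n(x_k)\le x_{k+1}$ for infinitely many $k$.

**PROOF.** Taking running maxima, we may assume that each $g_n$ is non-decreasing. Suppose that every computable function is dominated by some $g_n\circ g_n$. Then $\phi_i$ is total if and only if there are $n$ and $a$ such that, for all $x$, $\phi_i(x)$ halts within $g_n(g_n(x))+a$ steps. Given $i,n,a$, the set $X$ decides this last property. So $\mathit{Tot}$ is recursively enumerable in $X$. Its complement is recursively enumerable in $\emptyset'$, whence $\mathit{Tot}\le_T X$, a contradiction.

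Thus some computable $G$ exceeds each $g_n\circ g_n$ infinitely often. We may take $G$ strictly increasing with $G(x)>x$. Put $x_{k+1}=G(x_k)$. If $g_n(x_k)>x_{k+1}$ for all large $k$, then, for all large $k$ and $x_k\le x<x_{k+1}$,

$$g_n(g_n(x))\ge g_n(x_{k+1})>x_{k+2}>G(x).$$

This contradicts the choice of $G$. ■

We shall carry out two versions of the construction at once. In the *free version*, we put $Z=\mathbb N$. In the *frugal version*, $X=\emptyset'$ and we put $Z=\{0\}$.

**DEFINITION 3.5 (Gauge)**
A *gauge* is a horizon $H$, given together with a number $j_H$ and an $X$-computable function $z_H:\mathbb N\to Z$, such that

$$H(t)=z_H(t)+\big|W_{j_H}^{[t]}\big|\quad\text{for all }t.$$

There are countably many gauges. Each is $X$-computable, because the columns of $W_{j_H}$ are finite.

Every $X$-computable function $f$ is majorised by a gauge. In the free version, take $W_{j_H}=\emptyset$ and let $z_H$ be the running maximum of $f$. In the frugal version, write $f=\lim_s f_s$ with the $f_s$ uniformly computable. Then put $y$ in the $t$-th column whenever $y<f_s(t')$ for some $s$ and some $t'\le t$.

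## 4 The concept of a signal

The advice will be a sequence of signals. Each asserts that no two short programmes disagree for the first time within a certain interval. The right end of the interval is only enumerated from below. A label attached to the signal may stop this enumeration, and a scientist cannot tell in advance whether it will.

### 4.1 Signals and vetoes

A *label* is a finite sequence of numbers. We read each number $c$, through a computable bijection, as a triple $\langle r,u,j\rangle$, where $r,j\in\mathbb N$ and $u$ is a label. We call $r$ the *level* of $c$, and arrange that $0$ has level $0$.

**DEFINITION 4.1 (Record)**
A *signal at time* $t$ is a pair $(c,z)$ with $c\le t$ and $z\in Z$. Its *type* is $c$, and its level and label are those of $c$. A *record* is a finite or infinite sequence $q=(q_0,q_1,\dots)$ in which $q_t$ is a signal at time $t$. Its number of signals is $|q|$.

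We write $(c,z)$ in binary as $1^c01^z0$, so that an infinite record is an advice sequence. For finite $q$, a computation $\mathcal M_e^q(\sigma)$ halts only if it makes no query beyond the bits of $q$.

In Section 4.2 we define when a non-empty label *fires at stage* $s$. A label is *alive* if none of its prefixes, itself included, ever fires.

**DEFINITION 4.2 (Reach)**
Let $(\langle r,u,j\rangle,z)$ be a signal at time $t$. Let $s^*$ be the least stage below $s$ at which a prefix of $u$ fires, or $s^*=s$ if there is none. The *reach at stage* $s$ of the signal is

$$L_s=z+\big|W_{j,s^*}^{[t]}\big|.$$

This is non-decreasing in $s$. The *reach* is $L=\sup_sL_s\le\infty$.

If $u$ is alive, then $L=z+|W_j^{[t]}|$. If a prefix of $u$ fires at stage $s$, then $L=L_s<\infty$.

**DEFINITION 4.3 (Veto)**
Let $\mathcal S(r,K)$ be the collection of sets $S\subseteq\mathbb N\times\mathbb N$ that contain at most $K$ pairs $(x,m)$ for each $x$, and none with $x\le r$. We call these sets *vetoes*.

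A signal at time $t$, of level $r'$ and reach $L$, *violates* $S$ if some $(x,m)\in S$ has $x\le r'$ and $t\le m<L$. A record *respects $S$ from* $n$ if none of its signals at times $t\ge n$ violates $S$. It does so *at stage* $s$ if this holds with $L_s$ in place of $L$.

The following facts are immediate.

1. $\mathcal S(r,K)$ is a compact subset of $\{0,1\}^{\mathbb N\times\mathbb N}$.
2. A signal of level at most $r$ violates no member of $\mathcal S(r,K)$.
3. A record respects $S$ from $n$ if and only if it does so at every stage.
4. Suppose that $q$ is finite and its signals from time $n$ on have finite reach. Then whether $q$ respects $S$ from $n$ depends on only finitely many bits of $S$.

### 4.2 Tests

We read each entry of a label, through a computable bijection, as a quintuple $(e,c,q,\sigma,K)$. Here $e,c,K\in\mathbb N$, $q$ is a finite record and $\sigma$ is a binary string. In this subsection,

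$$w=v\diamond(e,c,q,\sigma,K)$$

is a non-empty label and $r$ is the level of $c$.

A *$w$-continuation* is a record extending $q$ in which every signal from time $|q|$ on either has type $c$ or has a label extending $w$.

A binary string $\tau\supseteq\sigma$ *refutes* a finite record $q'$ *at stage* $s$ if there are $\rho$ with $\sigma\subseteq\rho\subseteq\tau$ and $y<|\tau|$ such that the following holds. The computation $\mathcal M_e^{q'}(\rho)$ outputs some $i$ within $s$ steps, and $\phi_i(y)$ outputs a value other than $\tau(y)$ within $s$ steps.

**DEFINITION 4.4 (Firing)**
The label $w$ *fires* at the first stage $s$, if any, for which there are a binary string $\tau\supseteq\sigma$ with $|\tau|\le s$ and a set $E$ of $w$-continuations of at most $s$ bits each, such that:

(i) $\tau$ refutes every member of $E$ at stage $s$;

(ii) for every $S\in\mathcal S(r,K)$, some member of $E$ respects $S$ from $|q|$ at stage $s$.

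The first such pair $(\tau,E)$ is the *witness* of $w$.

Definitions 4.2 and 4.4 form a recursion on $s$, since reaches at stage $s$ depend only on firings before $s$. There are finitely many candidates $(\tau,E)$, and the quantifier in (ii) concerns only a known finite part of $S$. Hence '$w$ fires at stage $s$' is decidable, and $L_s$ is computable.

**PROPOSITION 4.5 (A label that fires)**
If $w$ fires with witness $(\tau,E)$, then every $S\in\mathcal S(r,K)$ is respected from $|q|$ by some member of $E$.

**PROOF.** Take the member given by (ii). Its signals of type $c$ do not violate $S$, by fact 2. Its signals with labels extending $w$ keep for ever the reach they have at the stage of firing. ■

**PROPOSITION 4.6 (A label that never fires)**
If $w$ never fires, then there is $S^*\in\mathcal S(r,K)$ with the following property. Let $\beta$ be an infinite $w$-continuation that respects $S^*$ from $|q|$, and whose signals from time $|q|$ on have finite reach. Then, for every $n$, $\mathcal M_e^\beta(\sigma0^n)$ fails to be a code for $\sigma0^\omega$.

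**PROOF.** For each $m$, let $A_m$ be the set of finite $w$-continuations that $\sigma0^m1$ refutes at some stage, and whose signals from time $|q|$ on have finite reach.

Suppose that every $S\in\mathcal S(r,K)$ is respected from $|q|$ by a member of $A_m$. By facts 1 and 4, a finite set $E\subseteq A_m$ suffices. By fact 3, the pair $(\sigma0^m1,E)$ meets Definition 4.4 at all large stages, so $w$ fires. This is excluded. Hence there is $S_m\in\mathcal S(r,K)$ that no member of $A_m$ respects from $|q|$. Let $S^*$ be a cluster point of the sequence $(S_m)$.

Let $\beta$ be as stated, and suppose that $\mathcal M_e^\beta(\sigma0^n)$ is a code for $\sigma0^\omega$. Take a finite record $q'$, with $q\subseteq q'\subseteq\beta$, that answers all queries of this computation. Then $q'\in A_m$ for every $m\ge n$, because the hypothesis gives $0$ where $\sigma0^m1$ has its last $1$. But $q'$ respects $S^*$ from $|q|$. By fact 4, it also respects $S_m$ from $|q|$ for infinitely many $m$, a contradiction. ■

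### 4.3 The predictive scientist

For $i<j$, let $d(i,j)$ be the number $y$, if it exists, such that $\phi_i$ and $\phi_j$ are defined on $[0,y]$, agree below $y$, and differ at $y$. Put

$$S_{\mathrm{dis}}=\{(\langle i,j\rangle+1,\ d(i,j)) : i<j\text{ and }d(i,j)\text{ exists}\}\in\mathcal S(0,1).$$

A time $n$ is *$(r,H)$-covered* in a record if some signal at a time $t\le n$ has level at least $r$ and reach at least $H(n)$.

**PROPOSITION 4.7**
There is a scientist $\mathcal M$, frugal in the frugal version, with the following property. Suppose that the infinite record $\beta$ respects $S_{\mathrm{dis}}$ from $0$ and that, for every $r$ and every gauge $H$, almost all times are $(r,H)$-covered in $\beta$. Let $\psi\in\mathcal R$ and $h\le_T X$. Then, for almost all $n$, $\mathcal M^\beta(\psi[n])$ is a code for a restriction of $\psi$ whose domain contains $[0,h(n))$.

**PROOF.** On an input $\sigma$ of length $n$, the scientist reads the record $q$ formed by the first $\nu(n)$ signals. In the free version, $\nu(n)=n$. In the frugal version, the signal at time $t$ occupies at most $t+2$ bits, and we put $\nu(n)=\max\{k:k(k+3)/2\le n\}$. Then $n$ bits suffice, and the scientist outputs $0$ if they are ill-formed.

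Say that a signal at time $t$, of level $r$ and reach $L$, *clears $j$ at $y$* if $t\le y<L$ and $r>\langle i,j\rangle$ for all $i<j$. This relation is recursively enumerable. The scientist outputs a code for the programme in Figure 1.

```
Function P(x : N) : N;
Const σ, q;
Begin
  μ := σ;
  While |μ| ≤ x Do Begin
    y := |μ|;
    Search for j such that some signal of q clears j at y,
      φ_j is defined on [0,y], and φ_j[y] = μ;
    μ := μ ◊ φ_j(y)
  End;
  Return μ(x)
End
```

FIGURE 1. The hypothesis written from the data $\sigma$ and the record $q$.

Let $e$ be the least code for $\psi$. Take $n$ so large that each $\phi_i$ with $i<e$ is undefined or differs from $\psi$ somewhere below $n$. We check by induction that, for $\sigma=\psi[n]$, the sequence $\mu$ remains a prefix of $\psi$. Any $j$ found by the search satisfies $j\ge e$. If $\phi_j(y)\ne\psi(y)$, then $j>e$ and $d(e,j)=y$. The signal that clears $j$ at $y$ would then violate $S_{\mathrm{dis}}$. So the programme computes a restriction of $\psi$, and its search at $y$ halts whenever a signal of $q$ clears $e$ at $y$.

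Choose $r$ greater than all $\langle i,e\rangle$ with $i<e$. Choose a gauge $H$ with $H(k)\ge h(n)$ whenever $\nu(n)\le k+1$. For almost all $n$, the time $\nu(n)-1$ is $(r,H)$-covered. The covering signal belongs to $q$, occurs at a time below $n$, and has reach at least $h(n)$. It therefore clears $e$ at every $y$ with $n\le y<h(n)$. ■

## 5 The existence of advice that predicts without identifying

### 5.1 Conditions

**DEFINITION 5.1 (Condition)**
A *condition* is a tuple $C=(p,S,u,r,H)$ in which $p$ is a finite record, $S\in\mathcal S(r,K)$ for some $K$, $u$ is an alive label, $H$ is a gauge, and $\langle r,u,j_H\rangle\le|p|$.

A record $q\supseteq p$ is *$C$-admissible* if, for each of its times $n\ge|p|$, the signal $q_n$ has finite reach, its label extends $u$, and $n$ is $(r,H)$-covered in $q$. The record *satisfies* $C$ if it is $C$-admissible and respects $S$ from $|p|$.

A condition $C'=(p',S',u',r',H')$ *extends* $C$, written $C'\le C$, if $p'$ satisfies $C$, $u'\supseteq u$, $r'\ge r$, $H'\ge H$, and $S'$ contains every $(x,m)\in S$ with $m\ge|p'|$.

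A signal at time $t$ can violate a veto only through a pair $(x,m)$ with $m\ge t$. Consequently, if $C'\le C$, every record that satisfies $C'$ satisfies $C$. It follows that extension is transitive.

Let $v\supseteq u$ be alive and put $c_v=\langle r,v,j_H\rangle$. At any time $t\ge c_v$, the signal $(c_v,z_H(t))$ has level $r$ and reach $H(t)$. Appending such signals to a record that satisfies $C$ gives a record that still satisfies $C$. We call this *padding* for $C$ with label $v$. When no label is named, we mean $v=u$.

**PROPOSITION 5.2**
Given $C$, numbers $r'\ge r$ and $N$, and a gauge $H'\ge H$, there is a condition $(p',S',u,r',H')\le C$ with $|p'|\ge N$.

**PROOF.** Only finitely many $(x,m)\in S$ have $x\le r'$. Pad $p$ until its length exceeds all these $m$, as well as $N$ and $\langle r',u,j_{H'}\rangle$. Obtain $S'$ by deleting these pairs from $S$. ■

### 5.2 Defeating one scientist

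The law that defeats $\mathcal M_e$ has to be computable. Yet it must work against all later conditions, whose vetoes and gauges need not be computable and have not yet been chosen. The next proposition overcomes this difficulty.

**PROPOSITION 5.3**
For every condition $C$ and every $e$, there are $C'\le C$ and $\psi\in\mathcal R_{0,1}$ with the following property. For every $C''\le C'$ and every $N$, there are $C'''\le C''$ and $n\ge N$ such that $\mathcal M_e^\beta(\psi[n])$ is not a code for $\psi$, for any infinite record $\beta$ that satisfies $C'''$.

**PROOF.** Let $C=(p,S,u,r,H)$, with $S\in\mathcal S(r,K_0)$. For any label $v$, finite record $q$, binary string $\sigma$ and number $K$, put

$$c_v=\langle r,v,j_H\rangle,\qquad w(q,v,\sigma,K)=v\diamond(e,c_v,q,\sigma,K).$$

Call $(q,v)$ a *task* if $q$ is finite and $C$-admissible, $v\supseteq u$ is alive, and $c_v\le|q|$. Finiteness of a reach is a $\Sigma^0_2$ property, being alive is $\Pi^0_1$, and $H\le_T X$. So the set of tasks is recursively enumerable in $X$.

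**Case 1.** *There are a task $(q,v)$ with $q$ respecting $S$ from $|p|$, a string $\sigma$ and a number $K$, such that $w=w(q,v,\sigma,K)$ never fires.*

Then $w$ is alive. Take $S^*$ from Proposition 4.6. Pad $q$ with label $v$ to a record $p'$ with $|p'|\ge\langle r,w,j_H\rangle$, and put

$$C'=(p',\,S\cup S^*,\,w,\,r,\,H),\qquad\psi=\sigma0^\omega.$$

Then $C'\le C$. Let $\beta$ satisfy $C'$. Its signals at times in $[|q|,|p'|)$ have type $c_v$, level $r$ and finite reach. Its later signals have finite reach, have labels extending $w$, and do not violate $S^*$. So Proposition 4.6 applies to $\beta$. We may always take $C'''=C''$ and $n=\max(N,|\sigma|)$.

**Case 2.** *For every task $(q,v)$ with $q$ respecting $S$ from $|p|$, all the labels $w(q,v,\sigma,K)$ fire.* We proceed in four steps.

*Step 1: a computable schedule.* Let $V_0\subseteq V_1\subseteq\cdots$ be an $X$-computable sequence of explicitly listed finite sets whose union is the set of tasks. Let $g_n(x)$ be the least $s$ for which there is $T\in\mathcal S(r,K_0)$ such that every $(q,v)\in V_n$ has one of these properties:

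- $q$ does not respect $T$ from $|p|$ at stage $s$;
- for every binary $\sigma$ of length $x$, the label $w(q,v,\sigma,x)$ has fired by stage $s$.

Given $V_n$, this is a decidable property of $x$ and $s$, since only a known finite part of $T$ matters. By the case hypothesis, it holds with $T=S$ for all large $s$. So $g_n$ is total and computable, and $X$ computes a code for it from $n$. Let $(x_k)$ be the sequence given by Proposition 3.4.

*Step 2: the law.* Number all triples $(q,v,K)$ effectively, whether or not $(q,v)$ is a task. We compute binary strings $\sigma_0\subset\sigma_1\subset\cdots$ with $|\sigma_k|=x_k$, starting from the empty string.

At step $k$, a triple $(q,v,K)$ is *ready* if its number is at most $k$, it has not yet been served, $K\le x_k$, and $w(q,v,\sigma_k,x_k)$ has fired by stage $x_{k+1}$.

If no triple is ready, extend $\sigma_k$ by zeros to length $x_{k+1}$. Otherwise, *serve* the least ready triple. Let $(\tau,E)$ be the witness of its label $w(q,v,\sigma_k,x_k)$, so that $\tau\supseteq\sigma_k$ and $|\tau|\le x_{k+1}$. Obtain $\sigma_{k+1}$ by extending $\tau$ by zeros to length $x_{k+1}$.

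Put $\psi=\bigcup_k\sigma_k\in\mathcal R_{0,1}$. The set of served triples is recursively enumerable, and the witness used for a served triple can be found effectively.

*Step 3: the condition $C'$.* For each $n$, choose $k_n\ge n$ with $g_n(x_{k_n})\le x_{k_n+1}$. Let $T_n\in\mathcal S(r,K_0)$ be a set $T$ as in the definition of $g_n(x_{k_n})$. Let $S^*$ be a cluster point of $(T_n)$, and put

$$C'=(p,\,S\cup S^*,\,u,\,r,\,H)\le C.$$

We claim that

$$(\ast)\quad\text{if }(q,v)\text{ is a task and }q\text{ respects }S^*\text{ from }|p|,\text{ then every triple }(q,v,K)\text{ is served.}$$

By fact 4, there are infinitely many $n$ such that $(q,v)\in V_n$ and $q$ respects $T_n$ from $|p|$. For these $n$, fact 3 rules out the first alternative of Step 1. So $w(q,v,\sigma_{k_n},x_{k_n})$ has fired by stage $x_{k_n+1}$. If $(q,v,K)$ were never served, it would be ready at infinitely many steps. But only finitely many steps serve a smaller triple. This proves $(\ast)$.

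*Step 4: an error beyond any later condition.* Let $C''=(p'',S'',v,r'',H'')\le C'$ and $N$ be given. Choose $K\ge N$ with $S''\in\mathcal S(r'',K)$. The continuations in a witness need not provide the cover that $C''$ demands. We therefore issue beforehand one signal that covers all their times.

For each $i$, compute $j(i)$ such that every column of $W_{j(i)}$ equals $W_i$, and let $a_i=\langle r'',v,j(i)\rangle$. Pad $p''$ for $C''$ to length $t_i=\max(|p''|,c_v,a_i)$, and append the signal $(a_i,0)$. Call the result $q_i$. Its last signal has level $r''$ and reach $|W_i|$. The map $i\mapsto q_i$ is $X$-computable.

If $(q_i,v,K)$ is served, with witness $(\tau_i,E_i)$, put $\ell_i=\max\{|q'|:q'\in E_i\}$. Otherwise put $\ell_i=t_i$. In both cases $\ell_i\ge t_i$, and the map $i\mapsto\ell_i$ is $X$-computable because $\emptyset'\le_T X$. There is an $i$ such that

$$H''(\ell_i)\le|W_i|<\infty.$$

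Otherwise, $W_i$ would be finite exactly when $|W_i|<H''(\ell_i)$, and $X$ would decide $\mathit{Fin}$. Fix such an $i$.

The last signal of $q_i$ has finite reach and label $v$. It makes the time $t_i$ $(r'',H'')$-covered, and it does not violate $S''$, by fact 2. Thus $q_i$ satisfies $C''$, and hence $C'$. It follows that $(q_i,v)$ is a task and that $q_i$ respects $S^*$ from $|p|$. By $(\ast)$, the triple $(q_i,v,K)$ is served at some step $k$, with $K\le x_k$.

Since $S''\in\mathcal S(r'',K)\subseteq\mathcal S(r,x_k)$, Proposition 4.5 gives $q'\in E_i$ that respects $S''$ from $|q_i|$. Each signal of $q'$ from time $|q_i|$ on either has type $c_v$ or has a label extending the fired label $w(q_i,v,\sigma_k,x_k)$. In both cases its label extends $v$. Its reach is finite, in the first case because the columns of $W_{j_H}$ are finite, and in the second because of the firing. All these times are below $\ell_i$, so the last signal of $q_i$ makes them $(r'',H'')$-covered. Therefore $q'$ satisfies $C''$, and

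$$C'''=(q',S'',v,r'',H'')\le C''.$$

Finally, $\tau_i$ is a prefix of $\psi$ and refutes $q'$. So, for some $n\ge x_k\ge N$, the hypothesis $\mathcal M_e^{q'}(\psi[n])$ outputs a value that disagrees with $\psi$. The same hypothesis is produced with every $\beta\supseteq q'$. ■

### 5.3 The advice

**PROPOSITION 5.4**
Let $\emptyset'\le_T X$ and $\emptyset''\not\le_T X$. There are an advice $\beta$ and a scientist $\mathcal M^\beta$ who forecasts $\mathcal R$ up to every horizon majorised by an $X$-computable function, although $\mathcal R_{0,1}\notin BC[\beta]$. On each $\psi\in\mathcal R$, almost all his hypotheses compute restrictions of $\psi$. If $X=\emptyset'$, he can be taken frugal.

**PROOF.** Use the frugal version if $X=\emptyset'$, and the free version otherwise. Start with $C_0=(p,S_{\mathrm{dis}},u,0,H)$, where $u$ is empty, $H$ is any gauge, and $p$ consists of $\langle0,u,j_H\rangle$ copies of the signal $(0,0)$. These signals have level $0$ and do not violate $S_{\mathrm{dis}}$.

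Build $C_0\ge C_1\ge\cdots$ so as to meet the following countably many requirements.

1. For every $r$, $N$ and gauge $G$, some condition has level at least $r$, a record of length at least $N$, and a gauge majorising $G$. This is possible by Proposition 5.2, since any two gauges are majorised by a third.
2. For every $e$, some condition is the $C'$ that Proposition 5.3 gives for $e$ and the preceding condition. Let $\psi_e$ be the associated law.
3. For every $e$ and $N$, some later condition is a $C'''$ that Proposition 5.3 gives for $\psi_e$, $N$ and the preceding condition.

Let $\beta$ be the union of the records. It satisfies every $C_k$. By the choice of $C_0$ and requirement 1, Proposition 4.7 applies and gives the scientist. By requirements 2 and 3, each $\mathcal M_e^\beta$ fails infinitely often to output a code for $\psi_e$. Hence $\mathcal R_{0,1}\notin BC[\beta]$. ■

## 6 Characterisation of the threshold

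**PROOF OF PROPOSITION 1.1.** Proposition 3.2 shows that (b) implies (a). If (b) fails, take $g\ge h$ with $\emptyset''\not\le_T g\oplus\emptyset'$. Proposition 5.4, applied to $X=g\oplus\emptyset'$, refutes (a). ■

**PROOF OF PROPOSITION 1.2.** Apply Proposition 5.4 with $X=\emptyset'$. The horizons $h_\pi$ are computable, so the same scientist witnesses $\mathcal R\in PRED^\beta_\pi$ for every timescale $\pi$. The last assertion follows from Propositions 3.2 and 3.3, applied to $B\le_T\emptyset''$. ■

**PROOF OF PROPOSITION 1.3.** Let $b\le_T\emptyset'$ be non-decreasing and dominate every computable function. By finite extensions, build $G:\mathbb N\to\mathbb N$ with $G(n)>B(b(n))$ infinitely often and $\emptyset''\not\le_T G\oplus\emptyset'$. The second property is secured in the usual way. For each reduction, either some extension makes it give a wrong answer, or there is an input on which no extension makes it halt; otherwise $\emptyset'$ would compute $\emptyset''$. Put

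$$h(n)=b(n)+\max_{k\le n}G(k).$$

Since $h\le_T G\oplus\emptyset'$, the horizon $h$ fails (b).

Let a frugal $\mathcal M^\beta$ forecast $\mathcal R$ up to $h$. Suppose first that, on some $\psi\in\mathcal R$, infinitely many hypotheses output a wrong value. Searching for wrong values as in Proposition 3.2, now without $\emptyset'$, we compute a majorant of $h$ from $\beta$. Then $\beta$ is high by Proposition 2.4, and Proposition 2.3 finishes the proof.

Otherwise, on each $\psi\in\mathcal R$, almost all hypotheses compute restrictions of $\psi$. By frugality, the code $\mathcal M^\beta(\psi[n])$ is bounded by a computable function of $n$, namely the maximum output over all advice strings of length $n$. So this code is at most $b(n)$ for almost all $n$. Since $h(n)>B(b(n))$ infinitely often, infinitely many hypotheses are total, and some of them are codes for $\psi$.

Define a new scientist as follows. On $\psi[n]$, he lists the hypotheses $\mathcal M^\beta(\psi[k])$ for $k\le n$, and discards those seen within $n$ steps to contradict $\psi[n]$. He outputs a programme that runs the others in parallel and returns the first value found. For large $n$, all remaining hypotheses compute restrictions of $\psi$, and one computes $\psi$. Hence $\mathcal R\in BC[\beta]$. ■

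## 7 Conclusions

### 7.1 Forecasts need not amount to a law

With the advice held fixed, identification is not the limit of Costa's hierarchy, even in a world whose laws are all computable. The scientist of Proposition 1.2 eventually forecasts each law beyond the ordinary busy beaver function of the number of his observations. From some point on, none of his hypotheses gives a wrong value, so no observation contradicts them. They fail only by not halting, and no other use of the same advice repairs this for all laws.

With free access to the advice, the gap closes exactly when every upper bound on the horizon decides totality with the help of the halting problem.

### 7.2 Future work

For frugal scientists, the threshold is determined here only in part. No limit-computable horizon forces identification, every modulus does, and by Proposition 1.3 some other horizons do as well. A full description would have to account for how large a finite recursively enumerable set can be named with $n$ bits of advice. We leave this open.
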